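# Aligning Point Processes with Gaussian Jitter and Independent Deletions: A Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic event synchrony (SES) compares $N$ point processes by grouping their events into clusters, each made of an exemplar and its noisy copies. Dauwels, Weber, Vialatte, Musha and Cichocki showed that finding the most probable grouping is NP-hard for $N\ge5$ if arbitrary costs may replace the Gaussian costs of the model. We determine the complexity for the Gaussian costs themselves, with the binomial prior and given model parameters, for every fixed $N$ and every fixed dimension $d$.

If the offsets of the processes are part of the input, the problem is strongly NP-hard for all $N\ge3$, even on the line. If all offsets are zero, it is solvable in polynomial time for $N=2$ and for $(N,d)=(3,1)$, and is strongly NP-hard in every other case. In particular, three processes on the line without offsets can be aligned in polynomial time, whereas aligning four is NP-hard.

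**Key words:** stochastic event synchrony, exemplar, multi-dimensional assignment, NP-hardness, submodular minimization

## 1 Introduction

The SES method of Dauwels et al. [1] alternates between estimating the parameters of a statistical model and aligning the events of $N$ point processes. The second step is a combinatorial problem. Proposition 1 of [1] states that it is NP-hard for $N\ge5$, and hardness for $N\ge3$ is asserted there without proof. The reduction assigns arbitrary costs to pairs of events. It therefore leaves open whether the problem is hard with the Gaussian costs used in practice.

Related geometric assignment problems are known to be NP-hard for three point sets in the plane. This holds for triangle perimeters [2, 3] and for sparse Wasserstein barycenters [4]. On the line, the corresponding assignment problems are solved by sorting, because their costs have the Monge property [5]. The cost closest to that of SES is the star cost of multi-dimensional assignment, which has been studied through approximation algorithms [6] and integer programming [7]. Friggstad and Wu [8] recently gave constant-factor approximations for metric facility location under constraints that include "one client from each group". To our knowledge, none of these works decides the complexity of star costs on the line.

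We classify the Gaussian alignment problem, under the binomial prior, for all $N$ and $d$. The planar case turns out as [2–4] suggest. The main new results concern the line. There the problem is NP-hard for three processes with offsets and for four processes without offsets, while three processes without offsets can be aligned in polynomial time.

Section 2 explains the ideas, and Section 3 recalls the model. Section 4 states and proves the classification. Section 5 gives consequences for alignments without deletions, and Section 6 lists what remains open.

## 2 Principle

One might expect events on the line to be aligned in their natural order. This fails because the center of a cluster must be one of its events. Take
$$X_1=X_2=\{0,1\},\qquad X_3=\{-3,-2\}.$$
The sorted clusters $\{-3,0,0\}$ and $\{-2,1,1\}$ have total squared distance 18 to their best exemplars. The clusters $\{-3,0,1\}$ and $\{-2,0,1\}$ have total 15. In the second alignment the two exemplars come from different processes, and each uses a later event of the other process as a copy.

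The choice of an exemplar thus determines which events remain available further along the line. The hardness proof uses this effect to transmit many symbols at once, each symbol being the index of the process that supplies an exemplar. Three symbols suffice to encode 3-dimensional matching.

With three processes on the line and no offsets, such violations of the natural order are severely restricted. An optimal alignment splits into consecutive blocks of one particular form, and each block can be optimized by minimizing a submodular function.

## 3 Statistical Model

Let $X_1,\dots,X_N$ be finite sets of events in $\mathbb Q^d$. Events of different processes are regarded as distinct even if their positions coincide. An *alignment* partitions all events into clusters, each containing at most one event per process, and selects one *exemplar* in each cluster. Every other event $x$ is a *copy* of the exemplar $e(x)$ of its cluster.

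In the model of [1], a copy in $X_i$ is Gaussian with mean $e(x)+\delta_i$, where $\delta_i$ is the *offset* of $X_i$. We scale the coordinates so that the covariance is $sI$. Under the binomial prior, copies survive independently with probability $p_s$. For given parameters, the alignment step [1, Eqs. (15), (17)–(20)] charges

- $\alpha=-\log(\lambda/N)-(N-1)\log p_s$ per cluster, where $\lambda$ is the parameter of the prior on the hidden process;
- $\beta=\log\bigl(p_s/(1-p_s)\bigr)$ per deleted copy;
- the negative Gaussian log-density for each copy.

With $M$ clusters and $n_{\rm tot}$ events, there are $n_{\rm tot}-M$ copies and $NM-n_{\rm tot}$ deletions. After dropping a constant and multiplying by $2s$, the objective to be minimized is
$$F=fM+E,\qquad E=\sum_{i=1}^N\ \sum_{\text{copies }x\in X_i}\|x-e(x)-\delta_i\|^2, \tag{1}$$
where $f=2s\bigl(\alpha+N\beta-\tfrac d2\log 2\pi s\bigr)$.

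We take the events, the offsets and $f$ as rational input. Every $f>0$ arises from admissible parameters: the model only requires $\lambda$ to be small enough, and for fixed $f$ and $p_s$ the corresponding $\lambda$ tends to zero with $s$.

An alignment is *complete* if every cluster has $N$ events.

## 4 Statistical Inference

### 4.1 Complexity

For $N=2$, minimizing (1) is a weighted bipartite matching problem, as noted in [1]. The following proposition adds all the remaining cases.

**Proposition 1.** *Fix $N\ge2$ and $d\ge1$, and consider the minimization of (1).*

*(a) If the offsets are part of the input, the problem is solvable in polynomial time for $N=2$ and is strongly NP-hard for $N\ge3$.*

*(b) If all offsets are zero, the problem is solvable in polynomial time for $N=2$ and for $(N,d)=(3,1)$. It is strongly NP-hard for $N=3$, $d\ge2$, and for $N\ge4$, $d\ge1$.*

Section 4.2 proves the hardness statements, and Section 4.3 gives the algorithm.

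### 4.2 The Hard Cases

#### 4.2.1 Token programs

A *program* is a list of instructions acting on a word over $\{1,2,3\}$. There are three kinds of instructions:

- INSERT a specified letter at a specified position.
- DELETE the letter at a specified position. This is allowed only if it equals a specified letter.
- SWITCH two specified adjacent positions. One may choose whether or not to exchange their letters.

The word is empty at the start and at the end. A program is *feasible* if the choices can be made so that every deletion is allowed. It is *balanced* if each letter is specified in equally many insertions and deletions.

The following auxiliary lemma is in the spirit of the hardness results for products of symmetric groups [9] and for planar routing [10, 11]. We prove the version that we need.

**Lemma 2.** *Deciding whether a balanced program is feasible is NP-hard.*

*Proof.* We first build three balanced subroutines.

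*Shuffle.* The switches of a bubble sort allow any permutation of a specified range of positions.

*Test whether a letter $x$ lies in a two-element set $\{i,j\}$.* Insert $i,j$ after $x$ and switch them, obtaining $xyy'$ with $\{y,y'\}=\{i,j\}$. Switch the first two positions, and delete $i$ and $j$ from them. This can succeed exactly when $x\in\{i,j\}$, and the remaining letter is then $y'=x$.

*Crossing.* Suppose that adjacent letters $x,y$ are known to lie in specified two-element sets $\Lambda,\Lambda'$. We force the outcome $yx$.

- If $\Lambda\ne\Lambda'$, switch, and then test the left letter for $\Lambda'$ and the right letter for $\Lambda$. Exchanging passes both tests. Not exchanging passes only if $x,y\in\Lambda\cap\Lambda'$, in which case $x=y$.
- If $\Lambda=\Lambda'=\{i,j\}$, let $h$ be the third letter. Insert $h$ after $x$, switch these two letters, and test them for $\{i,h\}$ and $\{j,h\}$ respectively. This turns $i$ into $ih$ and $j$ into $hj$. Cross $y$ over both letters, using the first case. Finally switch the two letters and delete $h$ from the second position, which restores $x$.

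We now reduce from 3-dimensional matching [12]. We are given disjoint sets $Y_1,Y_2,Y_3$ of size $q$ and $t$ triples in $Y_1\times Y_2\times Y_3$, and we ask whether some of the triples cover every element exactly once. We may assume that every element occurs in a triple.

For each triple, append $123$, shuffle these three positions, and test them for $\{1,2\}$, $\{2,3\}$ and $\{3,1\}$. The possible outcomes are $123$ and $231$, and we regard the latter as selecting the triple. Associate the $i$-th position with the triple's element in $Y_i$. This position holds $i+1$ (cyclically) if the triple is selected, and $i$ otherwise.

Use crossings to bring together the positions associated with each element. For an element of $Y_i$ that occurs in $g$ triples, shuffle its $g$ positions, and delete one letter $i+1$ and $g-1$ letters $i$. All these deletions can succeed exactly when every element lies in one selected triple.

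The program has polynomial length. Outside the subroutines, each letter is inserted $t$ times and deleted $(t-q)+q$ times, so the program is balanced. ∎

#### 4.2.2 From programs to point processes

Fix a balanced program with $m$ instructions and an integer $\Delta\ge65m^2$. Put
$$L=m\Delta,\qquad T=4m\Delta.$$
We treat two variants together:
$$N=3,\quad o=(1,-1,0),\qquad\text{and}\qquad N=4,\quad o=(1,1,1,-3).$$

An insertion creates a place in the word, which persists until it is deleted. We call this place a *strand*. A switch exchanges the letters on two strands, while the strands keep their order. Number the strands $1,2,\dots$ consistently with their order in the word at all times. Such a numbering is obtained by listing each new strand immediately after its left neighbor, or first if it has none.

Each strand $p$ has a coordinate $w_p(k)$ in every *layer* $k\in\mathbb Z$. We set $w_p(k)=p\Delta$, with one exception. If instruction $r$ switches the strands $p<q$, then
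$$w_p(k)=\max\{p\Delta,\ q\Delta-1-|k-rT|\}\qquad\text{for }|k-rT|\le T/2.$$
Thus $p$ slowly approaches $q$ and returns, and it is displaced only when $|k-rT|<T/4$. All coordinates lie in $[\Delta,m\Delta]$. We place the layers one after another on the line by putting
$$\pi_p(k)=kL+w_p(k).$$

Suppose that strand $p$ is created by instruction $r$, which inserts $j$, and is removed by instruction $r'$, which deletes $j'$. Its *slots* are the pairs $(p,k)$ with $rT\le k\le r'T$. For $i\le3$, the process $X_i$ receives the events
$$\pi_p(k),\qquad rT+o_i[i\ne j]\ \le\ k\ \le\ r'T+o_i[i\ne j'], \tag{2}$$
where $[\cdot]$ is 1 if the condition holds and 0 otherwise. If $N=4$, the process $X_4$ receives the event $\pi_p(k)-3L$ for every slot $(p,k)$.

Let $n$ be the number of slots. In both variants, $X_N$ consists of the points $\pi_p(k)+o_NL$, one for each slot. Since the program is balanced, the end corrections in (2) cancel, so every process has $n$ events.

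Call an alignment *admissible* if it is complete and all its exemplars belong to $X_1$, $X_2$ or $X_3$. For any complete alignment, put
$$\tilde E=\sum_i\ \sum_{\text{copies }x\in X_i}\bigl(x-e(x)-o_iL\bigr)^2.$$
The quantities being squared are the *residuals*.

**Lemma 3.** *If the program is feasible, some admissible alignment has $\tilde E\le64m^2\Delta<\Delta^2$. Conversely, if some admissible alignment has $\tilde E<\Delta^2$, the program is feasible.*

*Proof.* Consider a successful run, and follow each inserted letter as a token. If instruction $r$ exchanges two tokens, let them change strands between layers $rT$ and $rT+1$.

A token with letter $j$ then occupies one slot in each layer of an interval $[b,b']$. By (2), the events of $X_i$ along its path, for $i\le3$, occupy the layers from $b+o_i[i\ne j]$ to $b'+o_i[i\ne j]$. Here an event just beyond the end of a strand is assigned to the token that starts or ends there. Every event of $X_1,X_2,X_3$ belongs to exactly one token.

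For each $k\in[b,b']$, form a cluster whose exemplar is the token's $X_j$-event in layer $k$. Its copies are the token's $X_i$-events in layers $k+o_i$, for $i\le3$ with $i\ne j$, together with the $X_4$-event of the slot if $N=4$. This gives an admissible alignment.

The residuals in $X_4$ vanish. The other residuals have absolute value at most 2, since a token's coordinate changes by at most 2 between consecutive layers. They vanish unless the token is on one of the two strands of a switch $r$ and $|k-rT|<T/2$. Each switch therefore affects at most $2T$ clusters, each of which contributes at most 8. Hence $\tilde E\le16mT=64m^2\Delta$.

For the converse, take an admissible alignment with $\tilde E<\Delta^2$. Every residual has absolute value less than $\Delta$. For $w,w'\in[\Delta,m\Delta]$,
$$|(k'L+w')-(kL+w)-o_iL|<\Delta\quad\Longrightarrow\quad k'=k+o_i\ \text{ and }\ |w-w'|<\Delta. \tag{3}$$
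Identify each cluster with the slot of its $X_N$-event. By (3), the exemplar of slot $(p,k)$ lies in layer $k$, and its coordinate differs from $w_p(k)$ by less than $\Delta$. Label the slot with the index of the process that contains this exemplar. We show that the labels in the layers $rT+T/2$, for $r=0,\dots,m$, are the successive words of a successful run.

Fix an instruction $r$, and consider only the layers with $|k-rT|\le T/2$ and the strands that have slots there. If the instruction is a switch, its two strands form one *group*. Every other strand forms a group by itself. The two strands of a switch are adjacent in the word, so coordinates from different groups differ by at least $\Delta$ throughout these layers. By (3), a slot, its exemplar, and those of its copies in $X_1,X_2$ that lie in these layers all belong to the same group.

Fix a group. In layer $k$, let $g(k)$ be its number of slots, $z_i(k)$ its number of slots labeled $i$, and $x_i(k)$ its number of $X_i$-events. Each event is an exemplar or a copy, and each cluster not labeled $i$ has one copy in $X_i$. Consequently, for $i=1,2$,
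$$x_i(k)=z_i(k)+g(k-o_i)-z_i(k-o_i) \tag{4}$$
whenever both layers are in the range considered. Since $o_i=\pm1$, this recurrence determines $z_i$ from its value in any one layer. Moreover, $z_3=g-z_1-z_2$. There are two cases.

- The group is neither created nor removed by instruction $r$. Then $x_i=g$ is constant, so all the $z_i$ are constant. A single strand keeps its label, and the two strands of a switch keep their multiset of labels.
- The instruction inserts or deletes the letter $j$ on this strand. Then (2) gives $x_i(k)=g(k-o_i[i\ne j])$, so $[i=j]\,g(k)$ solves (4). This solution agrees with $z_i$ at the end of the range where $g=0$, and hence everywhere. All slots of the strand in this range are therefore labeled $j$.

These are exactly the rules of the three instructions. ∎

#### 4.2.3 Removing the offsets

Put $D_i=o_iL$. In both variants $\sum_iD_i=0$. Expanding the squares shows that a cluster $x_1,\dots,x_N$ with exemplar $x_j$ satisfies
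$$\sum_{i\ne j}(x_i-x_j)^2=\sum_{i\ne j}(x_i-x_j-D_i)^2+D_j^2+\sum_i\bigl(2D_ix_i-D_i^2\bigr). \tag{5}$$
Summed over the clusters, the last term is the same for all complete alignments. We obtain three instances of (1). In each of them, $\kappa$ denotes an easily computed integer that does not depend on the complete alignment.

(i) *$N=3$, $d=1$, with offsets.* Set $\delta_i=D_i$. Then $E=\tilde E+\kappa$ with $\kappa=0$.

(ii) *$N=3$, $d=2$, zero offsets.* Give the events of $X_1$ and $X_2$ the second coordinate $L$, and those of $X_3$ the second coordinate 0. For $j=1,2,3$, this coordinate contributes $L^2$, $L^2$ and $2L^2$ to a cluster. Adding $D_j^2$ gives $2L^2$ in each case, so $E=\tilde E+\kappa$.

(iii) *$N=4$, $d=1$, zero offsets.* By (5), $E=\tilde E+\kappa+8L^2\nu$, where $\nu$ is the number of exemplars in $X_4$. Note that $8L^2\ge\Delta^2$.

In all three instances, Lemma 3 shows that the program is feasible if and only if some complete alignment has $E<\kappa+\Delta^2$.

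Set $f=|\kappa|+\Delta^2$. A complete alignment has $n$ clusters. Any other alignment has at least $n+1$ clusters, and so has $F\ge fn+\kappa+\Delta^2$. The program is therefore feasible if and only if
$$\min F<fn+\kappa+\Delta^2.$$
With $\Delta=65m^2$, all numbers are integers bounded by a polynomial in $m$. By Lemma 2, the three cases are strongly NP-hard.

To increase $d$, append zero coordinates. To increase $N$, add processes with zero offset and one event each. Place the new events so far from all other events, and from each other, that any term of $E$ involving one of them exceeds $f$. They are then singletons in every optimal alignment, since a copy can always be split off at cost $f$. This proves all the hardness statements of Proposition 1.

### 4.3 Three Processes on the Line

Now let $N=3$, $d=1$ and $\delta_i=0$. We first assume that all events have distinct positions, and we fix an optimal alignment.

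We call the processes *colors* and denote them by $A,B,C$, in an order that we may choose. The events of a cluster $P$ are written $a_P,b_P,c_P$, when present. The *type* of a cluster is the word of its colors from left to right. Its *hull* is the smallest closed interval containing it.

The best exemplar of a triple is its middle event. The cost of any cluster, meaning its contribution to $E$, is therefore the sum of the squared distances between its consecutive events.

The *key* $t(P)$ is the middle event of a triple, the left event of a pair, or the only event of a singleton. A *leaf* is an end event of a pair or triple. Its *anchor* is its neighbor in the cluster, and its *arm* is the open interval between the two. An arm has the color of its leaf, so a pair has two arms on the same interval. Every event other than a key is a leaf anchored at the key.

#### 4.3.1 Exchanges

All the modifications below preserve the number of clusters.

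**Lemma 4.** *(a) Let $x,x'$ be leaves of the same color in different clusters, with anchors $y,y'$. Then $x<x'$ if and only if $y<y'$.*

*(b) If an arm meets the hull of another cluster, that cluster contains the color of the arm.*

*Proof.* (a) Exchanging $x$ and $x'$, with $y$ and $y'$ as exemplars, changes the cost by $2(x-x')(y-y')$. This cannot be negative.

(b) Otherwise, move the leaf $x$, whose anchor is $y$, to the other cluster. Removing it saves $(x-y)^2$. Adding it costs at most its squared distance to the hull, which is smaller. ∎

Two clusters with $t(P)<t(Q)$ form an *inversion* $(P,Q)$ if, in some color, the event of $P$ lies to the right of the event of $Q$. These two events cannot both be keys, and by Lemma 4(a) at least one of them is a key. There are thus two possibilities:

- In a *forward* inversion, $t(Q)$ lies in the right arm of $P$ and has the color of that arm.
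- In a *backward* inversion, $Q$ is a triple, and $t(P)$ lies in its left arm and has the color of that arm.

The *span* of the inversion is $[t(P),t(Q)]$.

**Lemma 5.** *For every inversion $(P,Q)$, the colors can be named so that the following holds.*

*(a) If it is forward, then $P$ has type $ACB$, $Q$ has type $ABC$, and $a_P<a_Q<c_P<b_Q<b_P$.*

*(b) If it is backward, then $Q$ has type $ACB$, $P$ has type $CAB$ or $AB$, and $a_Q<a_P<c_Q<b_P<b_Q$.*

*Proof.* Let $S$ be the cluster that owns the arm, with leaf $x$ and anchor $y$. Let $R$ be the other cluster, with key $x'$. In the backward case, reflect the line. In both cases we then have $y<x'<x$, and $x'$ has the color of $x$.

We first show that $R$ has a leaf $z<y$ anchored at $x'$. If $R$ were a singleton, exchanging $x$ and $x'$ would lower the cost. If $R$ is a pair, the claim is Lemma 4(a). Suppose that $R$ is a triple $z<x'<z'$ with $z>y$, and let $h(\xi)$ be the cost of $\{z,\xi,z'\}$. For $\xi\ge x'$, the continuous function $h(\xi)-(\xi-y)^2$ has derivative
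$$2(y-z)-2(z'-\xi)\quad\text{if }\xi<z',\qquad\quad 2(y-z')\quad\text{if }\xi>z'.$$
Both expressions are negative, so exchanging $x$ and $x'$ again lowers the cost. This proves the claim, and $z<y<x'<x$.

At least one of $R,S$ is a triple. In the forward case, $R$ has an event to the left of its key. In the backward case, $S=Q$.

Suppose that $z$ and $y$ have the same color. A third event of $S$, if there is one, lies to the left of $y$. It is strictly closer to the interval $[z,x']$ than to $y$. A third event of $R$, if there is one, lies to the right of $x'$. It is strictly closer to $[y,x]$ than to $x'$. Move each such event to the other cluster. Since these events have the third color, the result is an alignment, and it is strictly cheaper. This is a contradiction.

Hence $z,y,x$ have three different colors. The arm $(z,x')$ contains $y$, so by Lemma 4(b) the cluster $S$ has an event $w$ of the color of $z$. It is a leaf anchored at $y$, and Lemma 4(a) gives $w<z$. Thus $w<z<y<x'<x$. This is (a) in the forward case, and it is (b) after undoing the reflection. ∎

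**Lemma 6.** *The clusters with keys in the span of a forward inversion are triples whose types have the same first letter. The clusters with keys in the span of a backward inversion are pairs or triples whose types have the same last letter.*

*Proof.* Name the colors as in Lemma 5, and let $t(P)<t(R)<t(Q)$. In both cases, $t(R)$ lies in the left $A$-arm of $Q$ and in the right $B$-arm of $P$. By Lemma 4(b), $R$ contains $A$ and $B$.

If $a_R$ is not the key of $R$, then Lemma 4(a) gives $a_R<a_Q<t(R)$. Likewise, if $b_R$ is not the key, then $b_R>b_P>t(R)$. Hence $a_R\le t(R)\le b_R$, and $R$ has type $ACB$, $CAB$, $AB$ or $ABC$.

Suppose that $(P,Q)$ is forward and that $R$ has type $CAB$ or $AB$. Then $(R,Q)$ is a backward inversion whose two types have different last letters, contrary to Lemma 5. So $R$ has type $ACB$ or $ABC$.

Suppose that $(P,Q)$ is backward and that $R$ has type $ABC$. Then $(P,R)$ is a forward inversion, so $P$ must be a triple beginning with $A$. This is false, so the type of $R$ ends with $B$. ∎

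#### 4.3.2 Blocks

Order the clusters by their keys. A *gap* is the open interval between two consecutive keys. A gap is *forward* or *backward* if it lies in the span of an inversion of that kind; it may be both. Cut the sequence of clusters at all gaps that are neither, and call the pieces *blocks*. No inversion involves two different blocks. In each color, the blocks therefore use consecutive runs of events, in order.

**Lemma 7.** *For a block with at least two clusters, the colors can be named so that, after omitting the clusters of type $ACB$, the sequence of types is*
$$CAB,\dots,CAB,\quad AB,\dots,AB,\quad ABC,\dots,ABC. \tag{6}$$
*Any of the three runs may be empty. There is no inversion among the clusters in (6), and none among the omitted clusters.*

*Proof.* Let the block be $K_1,\dots,K_\mu$.

*Step 1: within the block, a forward gap is followed only by forward gaps.* Otherwise, some cluster $Q$ has a forward gap on its left and, on its right, a backward gap that is not forward. Some forward inversion $(P,Q)$ then ends at $Q$. Name the colors so that $P$ has type $ACB$ and $Q$ has type $ABC$.

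Take a backward inversion $(P',Q')$ with $t(P')\le t(Q)<t(Q')$. By Lemma 6, all types in its span end with $C$. Thus $t(P)<t(P')\le t(Q)$, and Lemma 6 applied to $(P,Q)$ shows that $P'$ has type $ABC$. Its key has color $B$, so $b_{Q'}$ is the left leaf of $Q'$, and
$$b_{Q'}<t(P')\le t(Q)<b_P.$$
Since $t(P)<t(Q')$, this contradicts Lemma 4(a).

There is consequently an index $h$ such that all gaps of the block before $K_h$ are backward and all gaps after it are forward. The cluster $K_h$ is a triple. For $h<\mu$ this follows from Lemma 6, and for $h=\mu$ a backward inversion ends at $K_h$. Name the colors so that $K_h$ has type $ACB$. By Lemma 6,

- $K_1,\dots,K_h$ have types in $\{ACB,CAB,AB,CB\}$;
- $K_h,\dots,K_\mu$ have types in $\{ACB,ABC\}$.

*Step 2: if $K_j$ has type $AB$ and $j<h$, then $K_j,\dots,K_h$ all have type $AB$ or $ACB$.* Take the union of the hulls of all pairs of type $AB$, and let $J$ be its connected component containing $K_j$.

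No cluster of type $CB$ has its key in $J$, since the key would lie in an $A$-arm, contrary to Lemma 4(b). No cluster of type $CAB$ has its key in $J$, since its $C$-arm would meet the hull of a pair of type $AB$. It therefore suffices to show that $t(K_h)\in J$.

The right endpoint of $J$ is $b_R$ for some pair $R$ of type $AB$. Suppose that $t(K_h)>b_R$. Then $b_R$ lies in a gap between $K_j$ and $K_h$. Hence $t(P)<b_R<t(Q)$ for some backward inversion $(P,Q)$, whose types end with $B$ by Lemma 6.

The left arm of $Q$ contains $b_R$, so by Lemma 4(b) its color is not $C$. Thus $Q$ has type $ACB$, and $P$ has type $CAB$ or $AB$, with
$$a_P<b_R<c_Q<b_P.$$
Lemma 4(a) gives $a_R<a_P$, so $t(P)=a_P\in J$. It follows that $P$ has type $AB$. Its hull extends $J$ beyond $b_R$, which is a contradiction.

*Step 3: conclusion.* The argument of Step 2 also applies with $A$ and $C$ interchanged. A pair of type $CB$ before $K_h$ would therefore force $K_h$ to have type $CB$ or $CAB$. So the block contains no such pair, and Step 2 yields (6).

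By Lemma 5, an inversion consists of a triple of some type $XZY$ and a cluster of type $XYZ$, $ZXY$ or $XY$. Neither two clusters of type $ACB$ nor two clusters with types in $\{CAB,AB,ABC\}$ have this form. ∎

#### 4.3.3 Algorithm

Choose a naming of the colors, runs $A',B',C'$ of consecutive events in these colors, and integers $k,l,r\ge0$ such that
$$|A'|=|B'|=\mu\ge1,\qquad k+l\le r\le\mu,\qquad |C'|=\mu-r+k+l.$$
Consider subsets $U\subseteq A'$, $V\subseteq B'$ and $W\subseteq C'$ of sizes $r$, $r$ and $k+l$. Write $u_i,v_i,w_i$ for their elements in increasing order, and $\bar u_i,\bar v_i,\bar w_i$ for those of their complements in $A',B',C'$. Form clusters as follows:

1. Form the pairs $\{u_i,v_i\}$ for $i\le r$.
2. Add $w_1,\dots,w_k$ to the first $k$ pairs, with the events $u_i$ as exemplars.
3. Add $w_{k+1},\dots,w_{k+l}$ to the last $l$ pairs, with the events $v_i$ as exemplars.
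4. Form the triples $\{\bar u_i,\bar w_i,\bar v_i\}$, with exemplars $\bar w_i$.

The remaining pairs use $u_i$ as exemplar. We call the result a *standard block*. It is a valid alignment of $A'\cup B'\cup C'$ for every choice of $U,V,W$. Its objective value is $f\mu+G(U,V,W)$, where
$$
\begin{aligned}
G={}&\sum_{i\le r}(u_i-v_i)^2+\sum_{i\le k}(w_i-u_i)^2+\sum_{i\le l}(w_{k+i}-v_{r-l+i})^2\\
&+\sum_{i\le\mu-r}\bigl((\bar u_i-\bar w_i)^2+(\bar v_i-\bar w_i)^2\bigr).
\end{aligned}\tag{7}
$$
By Lemma 7, every block of the optimal alignment is a single cluster or a standard block.

We use the following theorem [13, 14]. Let $\mathcal R$ be a family of subsets of a finite set that is closed under union and intersection. Suppose that we are given its smallest and largest members and, for each element of the largest member, the smallest member containing that element. Then a rational-valued submodular function on $\mathcal R$, given by an evaluation oracle, can be minimized in polynomial time.

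**Lemma 8.** *For given $A',B',C',k,l,r$, the function (7) can be minimized in polynomial time.*

*Proof.* The subsets of a given size of an ordered set form a lattice, in which meet and join are the termwise minimum and maximum of the sorted lists. In terms of the counts $|U\cap\{\text{first }j\text{ elements}\}|$, meet and join are the pointwise maximum and minimum. The counts of a set and of its complement add up to $j$. Complementation therefore interchanges meet and join.

Take two choices of $(U,V,W)$, and let a term of (7) have the values $(\xi-\eta)^2$ and $(\xi'-\eta')^2$. Each term involves either two chosen events or two events from the complements. Its values at the meet and the join are thus, in some order,
$$\bigl(\min(\xi,\xi')-\min(\eta,\eta')\bigr)^2\quad\text{and}\quad\bigl(\max(\xi,\xi')-\max(\eta,\eta')\bigr)^2.$$
By the rearrangement inequality, their sum is at most $(\xi-\eta)^2+(\xi'-\eta')^2$. Hence $G$ is submodular on the product of the three lattices.

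Encode $U$ by the set of pairs $(i,j)$ such that $u_i$ has rank at least $j$ in $A'$. Encode $V$ and $W$ likewise, on disjoint ground sets. Meet and join become intersection and union. The smallest and largest members use the first and the last events of each run. The smallest member containing $(i,j)$ is obtained from the smallest member by raising the rank of each $u_{i'}$ with $i'\ge i$ to $\max\{i',\,j+i'-i\}$. The theorem quoted above now applies. ∎

Construct an acyclic graph whose vertices are the triples $(n_1,n_2,n_3)$ with $0\le n_i\le|X_i|$. A vertex records that the first $n_i$ events of each $X_i$ have been used. An arc uses the next events either as one cluster or as a standard block. Its length is the least objective value of such a cluster or block. This length is computed by Lemma 8, trying all six namings of the colors and all $k,l,r$.

The graph has polynomial size. Every path from $(0,0,0)$ to $(|X_1|,|X_2|,|X_3|)$ gives an alignment whose value is the length of the path. Conversely, the blocks of an optimal alignment give a path of length at most $\min F$. A shortest path therefore yields an optimal alignment.

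It remains to allow coinciding positions. There are finitely many alignments, and their values depend continuously on the positions. After a sufficiently small perturbation that separates all events and preserves the order within each process, every optimal alignment is also optimal for the original positions. Being a sequence of single clusters and standard blocks depends only on the order within each process. The original instance thus has an optimal alignment of this form, and the algorithm applies unchanged. This completes the proof of Proposition 1. ∎

## 5 Application: Alignments without Deletions

Suppose that every process has $n$ events and that only complete alignments are allowed. With zero offsets, minimizing $E$ is the multi-dimensional assignment problem with star costs [6, 7] and squared distances. With given offsets and $d=1$, the quantity $E/((N-1)n)$ is the maximum likelihood estimate of the jitter variance for the alignment.

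**Corollary 9.** *Consider the minimization of $E$ over complete alignments on the line.*

*(a) With zero offsets, it is solvable in polynomial time for $N=3$ and is strongly NP-hard for $N=4$.*

*(b) For $N=3$ with offsets in the input, and any fixed $0<\varepsilon<1$, it is NP-hard to approximate the minimum within a factor $n^{1-\varepsilon}$.*

*Proof.* For $N=3$ in (a), apply Section 4.3 with $f$ larger than the value of $E$ for some complete alignment. The case $N=4$ is instance (iii) of Section 4.2.3.

For (b), use instance (i). By Lemma 3, it is NP-hard to distinguish $\min E\le64m^2\Delta$ from $\min E\ge\Delta^2$. Since $\Delta\le n\le5m^3\Delta$, the ratio of these bounds is at least $n/(320m^5)$. With $\Delta=(321m^5)^{\lceil1/\varepsilon\rceil}$, this exceeds $n^{1-\varepsilon}$, and the instance still has polynomial size. ∎

## 6 Conclusion

The hardness of SES alignment does not depend on artificial costs or on multi-dimensional events. With Gaussian costs and the binomial prior, it begins at three processes. The only exception is the line without offsets, where it begins at four.

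The hardness results also apply to the multinomial prior of [1], which includes the binomial prior as a special case. The algorithm is proved only for the binomial prior, because Lemma 4(b) changes the sizes of clusters, and we have not tried to make its running time practical. All results concern the alignment step with given parameters. We do not determine the complexity of optimizing the alignment and the parameters jointly.
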